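# Minimax Rates for M-Estimators with $L^p$-Continuous Criteria under Every Strong Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study M-estimators of a Euclidean parameter. The criterion may be discontinuous, and the data are strongly ($\alpha$-)mixing, possibly nonstationary, with an arbitrary bound $a(k)$ on the mixing coefficients. Suppose that the criterion is $L^p$-continuous of order $\nu\in(0,1]$ for some $p>1$. Suppose also that its mean falls at least like the $\kappa$-th power of the distance from its maximizer, where $\kappa\ge1$ and $\kappa>\nu$. We show that the error is $O_p(e_n^{1/(\kappa-\nu)})$, where $e_n$ is an explicit function of $n$, $p$ and $a$ that does not involve the dimension. For every $n$, $p$ and $a$, no estimator has a smaller worst-case order, even with stationary $\beta$-mixing data. The upper bound comes from an entropy theorem that extends the rate theorem of Caner (2006). For polynomial mixing, outside one boundary case, we also prove a sharp deviation bound. Censored regression and maximum score serve as examples.

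Keywords: Strong mixing, Long-range dependence, Heavy tails, Minimax rate, Bracketing.

Short Title: Minimax Rates for M-Estimators.

MSC: primary 62F12, secondary 62C20, 60E15.

## 1 Introduction

The speed of an M-estimator is set by a balance between the curvature of the mean criterion and the local fluctuations of the empirical process. For independent data this balance was worked out by Kim and Pollard (1990) and van der Vaart and Wellner (1996). Caner (2006) carried it to stationary $\beta$-mixing data, using the maximal inequality of Doukhan, Massart and Rio (1995). His theorem gives the independent-data rate when the criterion has $p>2$ moments and $\beta(k)=O(k^{-L})$ with $L>p/(p-2)$.

Later rate theory has mostly relied on coupling. Seo and Otsu (2018) treat cube-root problems under geometric $\beta$-mixing and raise the question of $\alpha$-mixing. Deb and Mukherjee (2024) prove maximal inequalities for bounded classes under non-summable $\beta$-mixing. Pouzo (2024) gives coupling-based inequalities for arbitrary mixing rates.

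Under $\alpha$-mixing, blocks of observations cannot in general be coupled with independent copies, and less is known for general classes. The conditions of Andrews and Pollard (1994), Ben Hariz (2005), Mohr (2020) and Scholze and Steland (2024) trade the mixing rate against the growth of the bracketing numbers. For a parametric class they require faster mixing as the dimension grows. Dedecker, Kroll, Merlevède and Wendler (2026) allow much larger classes, but require geometric mixing.

This article makes four contributions.

1. Theorem 1 replaces the factor $n^{1/2}$ in Caner's rate inequality by an explicit $1/e_n$. It holds for every mixing rate and every $p>1$, without stationarity. Under $\beta$-mixing it keeps his entropy integral. Under $\alpha$-mixing it allows polynomial bracketing numbers of any degree.
2. Theorem 3 shows that the resulting rate is minimax for $L^p$-continuous criteria, for every mixing rate and with no logarithmic gap. In this model $\alpha$-mixing and $\beta$-mixing therefore give the same rate in every fixed dimension.
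3. For polynomial mixing, outside one boundary case, Theorems 2 and 4 replace the $O_p$ statement by a sharp tail bound. On the short-range side of the boundary they also give the almost sure rate for stationary data, and the exact range of bounded moments for bounded parameter sets.
4. Theorem 5 concerns a given process rather than the worst case. It shows that a power-type bound on the local modulus of continuity is equivalent to the same bound on single sums and on short blocks.

The main device is to apply an inequality of the type due to Hoffmann-Jørgensen (1974) at every node of a chaining tree. Each application squares a probability, which pays for the union bound over the children of the node. It also doubles a threshold, which the shrinking of the cells absorbs. The mixing error is thus never multiplied by the size of the class.

Several other ingredients are borrowed. The stopping argument behind that inequality follows the Ottaviani inequality of Bücher (2015). The $\beta$-mixing half of Lemma 1 adapts Ossiander (1987) and Doukhan, Massart and Rio (1995). Its exponent for bounded classes and polynomial mixing appears in Deb and Mukherjee (2024). For a single sum, bounds of the kind used here go back to Rio (1995, 2017). Long sojourns were used to prove sharpness for sums by Doukhan, Massart and Rio (1994) and by Dedecker, Gouëzel and Merlevède (2018).

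Section 2 fixes notation. Section 3 gives the general rate and tail theorems. Section 4 treats particular classes, optimality and two examples, and Section 5 concludes. All proofs are collected in the Appendix. We write $\|\cdot\|$ for the Euclidean norm. The positive constants $c,C$ may change from line to line and never depend on $n$.

## 2 Empirical Process Preliminaries

Let $W_1,\dots,W_n$ take values in a Polish space $\mathcal W$. Let $\Upsilon\subset\mathbb R^d$ and $f:\mathcal W\times\Upsilon\to\mathbb R$ be Borel, and write $f_\tau=f(\cdot,\tau)$. Fix $p\in(1,\infty]$ and put $\|g\|_p=\max_{i\le n}\|g(W_i)\|_{L^p}$, with $\|g\|_1$ defined in the same way.

For an interval $I\subset\{1,\dots,n\}$ let
$$T_Ig=\sum_{i\in I}\big(g(W_i)-Eg(W_i)\big),\qquad T_n=T_{\{1,\dots,n\}}.$$
For a class $\mathcal G$, or a single function, let
$$Z(\mathcal G)=\sup_{g\in\mathcal G}|T_ng|,\qquad Z^*(\mathcal G)=\max_I\sup_{g\in\mathcal G}|T_Ig|,\qquad Z^{(q)}(\mathcal G)=\max_{|I|\le2q}\sup_{g\in\mathcal G}|T_Ig|.$$
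Suprema over Borel sets of parameters are universally measurable functions of the observations involved. We complete all $\sigma$-fields, which leaves mixing coefficients unchanged.

**Definition 1** (Bracketing numbers). *$N(\epsilon,\mathcal G)$ is the least number of sets $\{g:l\le g\le l+\Delta\}$, with $l,\Delta$ measurable and $\|\Delta\|_p\le\epsilon$, that cover $\mathcal G$.*

**Definition 2** (Mixing). *For $\sigma$-fields $\mathcal B,\mathcal C$, let $\alpha(\mathcal B,\mathcal C)=\sup_{B\in\mathcal B,\,C\in\mathcal C}|P(B\cap C)-P(B)P(C)|$. Let $\beta(\mathcal B,\mathcal C)$ be the total variation distance between their joint law and the product of the marginals, so that $\alpha\le\beta$. Let $1=a(0)\ge a(1)\ge\dots\ge0$. The data are $\alpha$-mixing at rate $a$ if*
$$\alpha\big(\sigma(W_i:i\le j),\sigma(W_i:i\ge j+k)\big)\le a(k)\quad\text{for all }j,k\ge1.$$
*They are $\beta$-mixing at rate $a$ if the same holds for $\beta$.*

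**Definition 3** (Noise level). *Let $q_n=\min\{q\ge1:a(q)\le q/n\}$ and $u_n=q_n/n\le1$. Put*
$$e_n=\begin{cases}u_n^{1-1/p},&1<p\le2,\\ (\Lambda_n/n)^{1/2},&2<p\le\infty,\end{cases}\qquad \Lambda_n=\Big(\sum_{k=0}^{q_n-1}\big((k+1)^s-k^s\big)a(k)\Big)^{1/s},$$
*where $s=p/(p-2)$, and $s=1$ if $p=\infty$.*

If $a(k)\to0$, then $e_n\to0$. For $a(k)\asymp k^{-L}$ with $L>0$, define
$$\lambda=\frac{p(L+1)}{L+p}\qquad(\lambda=L+1\text{ if }p=\infty).\tag{1}$$
Then $q_n\asymp n^{1/(L+1)}$, and summation gives
$$e_n\asymp\begin{cases}n^{-1/2},&\lambda>2,\\ n^{-1/2}(\log n)^{1/2-1/p},&\lambda=2,\\ n^{1/\lambda-1},&\lambda<2.\end{cases}\tag{2}$$
The condition $\lambda>2$ means that $p>2$ and $L>p/(p-2)$.

## 3 Rates and Deviation Bounds for Extremum Estimators

Fix $\tau_0\in\Upsilon$ and let
$$S_n(\tau)=\frac1n\sum_{i=1}^nf(W_i,\tau),\qquad \mathcal M_\delta=\{f_\tau-f_{\tau_0}:\tau\in\Upsilon,\ \|\tau-\tau_0\|<\delta\}.$$

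**Assumption A.1.** *One of the following holds, and the weight $\Gamma$ is defined accordingly.*

*($\alpha$) The data are $\alpha$-mixing at rate $a$, and $\Gamma(N)=N^\theta-1$ for some $\theta>0$, however small.*

*($\beta$) The data are $\beta$-mixing at rate $a$, and $\Gamma(N)=(\log N)^{1/2}$.*

**Assumption A.2.** *For some $\gamma$ there is a positive function $\psi$ such that $\psi(\delta)/\delta^\gamma$ is nonincreasing and*
$$\int_0^\infty\Gamma\big(N(\epsilon,\mathcal M_\delta)\big)\,d\epsilon\le\psi(\delta)\quad\text{for all }\delta>0.$$

**Assumption A.3.** *For some $c_0,\kappa>0$ and all $\tau\in\Upsilon$,*
$$E\big(S_n(\tau)-S_n(\tau_0)\big)\le-c_0\|\tau-\tau_0\|^\kappa.$$

The maximal inequality below holds for every sample size and has no remainder term.

**Lemma 1.** *Under A.1 and A.2, for all $\delta,x>0$,*
$$P\big(Z(\mathcal M_\delta)>x\big)\le C\,ne_n\psi(\delta)/x.$$
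*In case ($\beta$), $C$ is absolute. In case ($\alpha$), $C$ depends only on $\theta$, and the bound also holds for $Z^*(\mathcal M_\delta)$.*

**Definition 4** (Rate). *A rate is a positive sequence $r_n$ with*
$$r_n^\kappa\,\psi(1/r_n)=O(1/e_n).$$

Let $\mathcal E_n(\delta)$ be the event that some $\tau\in\Upsilon$ with $\|\tau-\tau_0\|\ge\delta$ satisfies $S_n(\tau)\ge S_n(\tau_0)-c_0\delta^\kappa/2$. For any maximizer $\hat\tau_n$ of $S_n$, this event contains $\{\|\hat\tau_n-\tau_0\|\ge\delta\}$.

**Theorem 1.** *Under A.1–A.3 with $\gamma<\kappa$, for all $\delta>0$,*
$$P(\mathcal E_n(\delta))\le C\,e_n\psi(\delta)/\delta^\kappa,$$
*where $C$ depends only on $\theta,\gamma,\kappa,c_0$. In particular, if $r_n$ is a rate and $S_n(\hat\tau_n)\ge S_n(\tau_0)-O_p(r_n^{-\kappa})$, then*
$$r_n(\hat\tau_n-\tau_0)=O_p(1).$$

**Remarks.**

1. If $\hat\tau_n$ is consistent, the last conclusion needs A.2 and A.3 only with $\Upsilon$ replaced by a neighborhood of $\tau_0$. The proof of Lemma 1 also applies to the whole class $\{f_\tau-f_{\tau_0}\}$. It yields consistency in the usual way when that class has a finite entropy integral, $a(k)\to0$ and the maximum is well separated.

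2. Theorem 1 of Caner (2006) is the stationary case ($\beta$) with $\kappa=2$ and $\lambda>2$, where $1/e_n\asymp n^{1/2}$. We read his theorem with Euclidean neighborhoods and tolerance $O_p(r_n^{-2})$, as needed for the result of van der Vaart and Wellner (1996) that its proof invokes. His integral stops at a fixed upper limit. This changes it only by a bounded factor, because his envelope is in $L^p$.

3. Case ($\alpha$) asks more of the class than case ($\beta$). However, $\theta$ is unrelated to $a$ and $p$, so bracketing numbers of any polynomial degree are compatible with any mixing rate.

Polynomial mixing gives a much more precise tail.

**Theorem 2.** *Assume A.1($\alpha$), A.2 and A.3, with $\gamma<\kappa$ and $a(k)\le Ck^{-L}$. Let $\lambda$ be given by (1), and put $y=\delta^\kappa/\psi(\delta)$. Then, for all $n$ and $\delta>0$,*
$$P(\mathcal E_n(\delta))\le\begin{cases}C\exp(-cny^2)+Cn^{1-\lambda}y^{-\lambda},&\lambda>2,\\ Cn^{1-\lambda}y^{-\lambda},&\lambda<2.\end{cases}$$

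This is the Fuk–Nagaev tail of an average of independent variables with $\lambda$ moments. Taking the supremum over the parameter costs only constants.

## 4 Particular Classes of Functions

### 4.1 $L^p$-continuous functions

The following notion is taken from Andrews (1994).

**Definition 5.** *The criterion is $L^p$-continuous of order $\nu\in(0,1]$, with constant $C_0$, if for every $\sigma\in\Upsilon$ and $\delta>0$ there is a measurable $F_{\sigma,\delta}$ such that*
$$|f_\tau-f_\sigma|\le F_{\sigma,\delta}\ \text{ whenever }\|\tau-\sigma\|\le\delta,\qquad \|F_{\sigma,\delta}\|_p\le C_0\delta^\nu.$$

**Theorem 3.** *Let $\nu\in(0,1]$, $\kappa\ge1$, $\kappa>\nu$ and $\delta_n=e_n^{1/(\kappa-\nu)}$.*

*(i) Suppose that the data are $\alpha$-mixing at rate $a$, that Definition 5 and A.3 hold, and that $S_n(\hat\tau_n)\ge S_n(\tau_0)$. Then*
$$P\big(\|\hat\tau_n-\tau_0\|\ge t\delta_n\big)\le Ct^{-(\kappa-\nu)}\quad\text{for all }t>0,$$
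*where $C$ depends only on $d,\nu,\kappa,C_0,c_0$.*

*(ii) There are a criterion on $\Upsilon=[-1,1]^d$ and constants $C_0,c_0,c$, all depending only on $d,\nu,\kappa$, with the following property. For every $p$, $a$ and $n$ there are two strictly stationary laws $P_\pm$ that are $\beta$-mixing at rate $a$ and satisfy Definition 5 and A.3, and every estimator $\tilde\tau_n$ obeys*
$$\max_\pm P_\pm\big(\|\tilde\tau_n-\tau_0(P_\pm)\|\ge c\,\delta_n\big)\ge1/4.$$

**Remark.** Thus $\delta_n$ is the minimax order of the error, once $C_0$ is large enough and $c_0$ small enough. For $p>2$, the independent-data rate $n^{1/(2(\kappa-\nu))}$ is attainable uniformly over the model if and only if
$$\sum_{k\ge1}k^{2/(p-2)}a(k)<\infty.\tag{3}$$
For $a(k)\asymp k^{-L}$ and $\lambda<2$, the exact rate is $n^{(1-1/\lambda)/(\kappa-\nu)}$.

**Theorem 4.** *Assume the conditions of Theorem 3(i), with $a(k)\le Ck^{-L}$.*

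*(i) If $\lambda>2$ and $(W_i)_{i\ge1}$ is strictly stationary, then almost surely*
$$\|\hat\tau_n-\tau_0\|=O\big((n^{-1}\log\log n)^{1/(2(\kappa-\nu))}\big).$$

*(ii) If $\lambda>2$ and $\Upsilon$ is bounded, then $\sup_nE\|(\hat\tau_n-\tau_0)/\delta_n\|^t<\infty$ for $0<t\le2(\lambda-1)(\kappa-\nu)$.*

*(iii) There is a criterion on $[-1,1]$ with the following property. For every $n$ and every $y\in[n^{1/\lambda-1},1/4]$, some stationary law with $\beta(k)\le k^{-L}$ satisfies the assumptions with fixed constants, and under it the maximizer obeys*
$$P\big(|\hat\tau_n-\tau_0|^{\kappa-\nu}\ge\nu y/\kappa\big)\ge c\,n^{1-\lambda}y^{-\lambda}.$$

Part (iii) shows that the polynomial term in Theorem 2 is sharp. With $y=1/4$, it shows that no larger $t$ works in (ii) uniformly over the model. With independent random signs as data, the same criterion shows that the Gaussian term in Theorem 2 and the rate in (i) are sharp up to constants.

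#### 4.1.1 Censored LAD regression

The estimator of Powell (1984) maximizes $S_n$ for $W_i=(y_i,x_i)$ and $f_\tau=-|y-\max(0,x'\tau)|$. For stationary data A.3 concerns only the law of one observation, so it is checked exactly as for independent data.

**Proposition 1.** *Let the data be stationary and $\alpha$-mixing at rate $a$, with $\|x_1\|\in L^p$, and let A.3 hold with $\kappa=2$. Then $\hat\tau_n-\tau_0=O_p(e_n)$. In particular, the rate is $n^{1/2}$ if $p>2$ and (3) holds, for any fixed number of regressors.*

### 4.2 Functions with known pointwise fluctuations

A given process may behave better than the worst process with the same mixing rate. The next theorem exploits this.

For a family of random variables $\xi$ and scales $x$, write $\xi=O^+(x)$ if $E|\xi/x|^r\le C$ for some $r,C>0$ that do not depend on $n$ or on any other index. The exponent $r$ may be arbitrarily small. Let $\mathcal M_{\sigma,\delta}=\{f_\tau-f_\sigma:\tau\in\Upsilon,\ \|\tau-\sigma\|\le\delta\}$, and assume that these functions are integrable.

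**Theorem 5.** *Let the data be $\alpha$-mixing at rate $a$. Let $\phi_n>0$, with $\phi_n(\delta)/\delta^{\gamma_0}$ nondecreasing for some fixed $\gamma_0>0$. Then $Z^*(\mathcal M_{\sigma,\delta})=O^+(\phi_n(\delta))$, over $\sigma\in\Upsilon$ and $\delta>0$, if and only if both of the following hold over the same range:*

*(a) $T_Ig=O^+(\phi_n(\delta))$ over single functions $g\in\mathcal M_{\sigma,\delta}$ and single intervals $I$;*

*(b) $Z^{(q_n)}(\mathcal M_{\sigma,\delta})=O^+(\phi_n(\delta))$.*

*Suppose that (a), (b) and A.3 hold, and that $\phi_n(\delta)/\delta^\gamma$ is nonincreasing for some fixed $\gamma<\kappa$. Then the last conclusion of Theorem 1 holds for every $r_n$ with $r_n^\kappa\phi_n(1/r_n)=O(n)$.*

For independent data $q_n=1$, and (b) is a local envelope condition in the spirit of Andersen, Giné, Ossiander and Zinn (1988).

#### 4.2.1 Maximum score

The estimator of Manski (1985) maximizes $S_n$ over the unit sphere for $f_\tau=(2\cdot1_{\{y\ge0\}}-1)1_{\{x'\tau\ge0\}}$.

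**Assumption B.1.** *The data are stationary and $\alpha$-mixing with $a(k)\le Ck^{-L}$.*

**Assumption B.2.** *A.3 holds with $\kappa=2$, and $P(|x_1'\sigma|\le\delta\|x_1\|)\le C\delta$ for all unit vectors $\sigma$ and all $\delta>0$.*

**Proposition 2.** *Assume B.1 and B.2.*

*(i) If $L>1$, then $n^{L/(3L+1)}(\hat\tau_n-\tau_0)=O_p(1)$.*

*(ii) If $L\ge1/2$ and the maximal correlations between $W_1$ and $W_{1+k}$ are summable in $k$, then $n^{1/3}(\hat\tau_n-\tau_0)=O_p(1)$.*

Caner (2006) states the rate $n^{1/3}$ under polynomial $\beta$-mixing with no pairwise condition, after checking continuity in $L^2$. We do not recover that statement. Theorem 3(ii), with $p=\kappa=2$ and $\nu=1/2$, shows that $L^2$-continuity and curvature alone guarantee no more than $(n/q_n)^{1/3}$ uniformly.

## 5 Conclusion

For $L^p$-continuous parametric criteria, the sequence $e_n$ determines the minimax rate under every strong mixing rate, and the ordinary M-estimator attains it. The lower bounds are worst-case statements whose extremal laws depend on $n$. We have not treated limit distributions, the exact tail at $\lambda=2$, or superpolynomial bracketing numbers under $\alpha$-mixing.

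## Appendix

"Blocks of length $q$" are the intervals $B_j=((j-1)q,jq]$, cut off at $n$. We begin with four elementary facts.

Minimality of $q_m$ gives $a(q_m-1)\ge u_m/2$. For $p>2$ this implies $\Lambda_m\ge q_m(u_m/2)^{1/s}$. Also $q_m$ is nondecreasing in $m$. Hence, for all $p$ and $m\le n$,
$$u_m\le u_m^{1-1/p}\le2e_m,\qquad 1\le me_m^2\le ne_n^2.\tag{4}$$

Let $\|g\|_p\le\epsilon$ and $M=\epsilon u_m^{-1/p}$. Then
$$\|g1_{\{|g|>M\}}\|_1\le Mu_m\le2e_m\epsilon.\tag{5}$$

If in addition $|g|\le M$ and $|I|\le q_m$, then
$$\operatorname{Var}(T_Ig)\le8|I|\,me_m^2\epsilon^2.\tag{6}$$
For $p\le2$ this follows from $\operatorname{Var}(T_Ig)\le|I|^2M^{2-p}\epsilon^p$. For $p>2$, let $Q_i$ be the upper quantile function of $|g(W_i)|$. Theorem 1.1 of Rio (2017) gives
$$|\operatorname{Cov}(g(W_i),g(W_j))|\le4\int_0^{a(|i-j|)}Q_iQ_j.$$
Put $A_m(v)=\#\{0\le k<q_m:a(k)>v\}$, so that $\int_0^1A_m^s=\Lambda_m^s$. Using $2Q_iQ_j\le Q_i^2+Q_j^2$, the variance is at most $8\sum_{i\in I}\int_0^1A_mQ_i^2$. Hölder's inequality gives (6).

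Finally, if $|g|\le F$, then
$$|T_Ig|\le\sum_{i\in I}\big(F(W_i)+EF(W_i)\big)\le|T_IF|+2|I|\,\|F\|_1.\tag{7}$$

Lemmas 2–4 assume $\alpha$-mixing at rate $a$.

**Lemma 2.** *For a single function, $EZ^*(g)\le Cne_n\|g\|_p$, with $C$ absolute.*

**Proof.** Let $\epsilon=\|g\|_p$, $q=q_n$ and $M=\epsilon u_n^{-1/p}$. By (5) we may assume $|g|\le M$, at a cost of $4ne_n\epsilon$.

Let $U_j=T_{B_j}g$ and $V_j=E(U_j\mid W_i,\ i\le(j-2)q)$. Apply the inequality $|\operatorname{Cov}(X,Y)|\le4\alpha\|X\|_\infty\|Y\|_\infty$ with $X=\operatorname{sgn}V_j$. It gives
$$\sum_jE|V_j|\le4nMa(q)\le8ne_n\epsilon.$$
The variables $U_j-V_j$ are martingale differences along even $j$ and along odd $j$. By Doob's inequality and (6), their maximal partial sums have mean at most $Cne_n\epsilon$. An incomplete block contributes at most $2Mq\le4ne_n\epsilon$. Every interval sum is a difference of two initial sums. ∎

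**Lemma 3.** *For any class with measurable suprema, any $q\ge1$ and any $x,y\ge0$,*
$$P(Z^*>2x+y)\le P(Z^*>x)^2+P(Z^{(q)}>y)+na(q)/q.$$

**Proof.** Call $I$ large if $\sup_g|T_Ig|>x$. Let $J$ be the least $j$ such that $[1,jq]$ contains a large interval. Let $E_j$ be the event that $((j+1)q,n]$ contains one.

Suppose that $Z^*>2x+y$ and $Z^{(q)}\le y$. Then $J$ is finite. Cut an interval attaining $Z^*$ at $(J-1)q$ and at $(J+1)q$. The first piece contributes at most $x$ and the second at most $y$. So the third piece is large, and $E_J$ occurs.

The event $E_j$ is empty unless $j<n/q$, and
$$P(\{J=j\}\cap E_j)\le P(J=j)P(Z^*>x)+a(q).$$
Sum over $j$. ∎

**Lemma 4.** *Let $b\ge2$, $0<\eta\le1/(12b^2)$ and $na(q)/q\le\eta/3$. Consider a finite rooted tree with all leaves at depth $D$. Each node $v$ carries a class $\mathcal G_v$ and a function $g_v$. Each non-leaf $v$ has at most $b$ children, whose classes cover $\mathcal G_v$. Suppose that for every $v$ at depth $j<D$ and every child $v'$,*
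$$P\big(Z^*(g_{v'}-g_v)>y_j\big)\le\eta,\qquad P\big(Z^{(q)}(\mathcal G_v-g_v)>y_j\big)\le\eta/3.$$
*Suppose also that $P(Z^*(\mathcal G_v-g_v)>y_D)\le\eta$ at every leaf. Then the root $o$ satisfies*
$$P\Big(Z^*(\mathcal G_o-g_o)>3\sum_{j=0}^D2^jy_j\Big)\le\eta.$$

**Proof.** Put $x_D=y_D$ and $x_j=2x_{j+1}+3y_j$. We show by backward induction that $P(Z^*(\mathcal G_v-g_v)>x_j)\le\eta$ at depth $j$. We have
$$Z^*(\mathcal G_v-g_v)\le\max_{v'}\big[Z^*(\mathcal G_{v'}-g_{v'})+Z^*(g_{v'}-g_v)\big],$$
which exceeds $x_{j+1}+y_j$ with probability at most $2b\eta$. By Lemma 3, the left side exceeds $x_j$ with probability at most $4b^2\eta^2+2\eta/3\le\eta$. ∎

**Proof of Lemma 1.** Write $\mathcal G=\mathcal M_\delta$, $\psi=\psi(\delta)$ and $N(\epsilon)=N(\epsilon,\mathcal G)$.

*Nested brackets.* For $k\ge0$ let $N_k=2^{2^k-1}$ and $\epsilon_k'=\inf\{\epsilon>0:N(\epsilon)\le N_k\}$. Put $\chi_k=2^{\theta2^{k-1}}$ in case ($\alpha$) and $\chi_k=2^{k/2}$ in case ($\beta$).

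If $\epsilon<\epsilon_k'$, then $N(\epsilon)\ge\max(2,2^{2^{k-1}})$. Hence $\sum_k\chi_k1_{\{\epsilon<\epsilon_k'\}}\le C\Gamma(N(\epsilon))$. Integrate in $\epsilon$ and set $\epsilon_k=\epsilon_k'+2^{-k}\psi/\chi_k$. This gives
$$\sum_k\chi_k\epsilon_k\le C\psi.\tag{8}$$

For each $k$, cover $\mathcal G$ by at most $N_k$ brackets of size $\epsilon_k$, and assign to each $g$ one bracket containing it. The level-$k$ label of $g$ is the list of its brackets in covers $0,\dots,k$. There are at most $2^{2^{k+1}-1}$ such labels.

Intersecting the listed brackets gives a bracket $[l_k,l_k+\Delta_k]$ containing $g$, with $\|\Delta_k\|_p\le\epsilon_k$. These brackets are nested in $k$. There is a single bracket at level 0. Since $0\in\mathcal G$, we have $|l_0|\le\Delta_0$ and $|g|\le\Delta_0$ for all $g\in\mathcal G$.

*Case ($\alpha$).* Let $\mu=\lceil16/\theta\rceil$, $b=2^\mu$ and $\eta\le1/(12b^2)$. Put $q=\lceil3/\eta\rceil q_n$. Then $na(q)/q\le\eta/3$, and $q\le8ne_n/\eta$ by (4). Choose $K$ with $\epsilon_K\le e_n\psi$.

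The labels of levels $0,\dots,K$ form a tree in which a level-$k$ label has at most $N_{k+1}$ successors. Insert intermediate nodes so that the passage from level $k$ to level $k+1$ takes $\lceil2^{k+1}/\mu\rceil$ generations, with at most $b$ children per node. An intermediate node inherits the bracket of its level-$k$ ancestor.

Let $g_v$ be the lower end of the bracket of $v$, and let $\Delta_v$ be its width. Let $\mathcal G_v$ be the finite set of endpoints of the level-$K$ brackets at or below $v$.

Suppose that $v$ carries a level-$k$ bracket. All members of $\mathcal G_v-g_v$ and all links $g_{v'}-g_v$ lie between $0$ and $\Delta_v$. By (7),
$$Z^{(q)}(\mathcal G_v-g_v)\le Z^*(\Delta_v)+4q\epsilon_k.$$
At a leaf, $\mathcal G_v-g_v=\{0,\Delta_v\}$. By Lemma 2 and Markov's inequality, the hypotheses of Lemma 4 therefore hold with $y_j=Cne_n\epsilon_k/\eta$ at the depths $j$ that carry level-$k$ brackets.

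These depths are smaller than $2^{k+2}/\mu+k+1\le\theta2^{k-2}+k+1$. So the sum of $2^j$ over them is at most $C\chi_k$. Lemma 4 and (8) give
$$P\big(Z^*(\mathcal G_o-l_0)>Cne_n\psi/\eta\big)\le\eta.$$

Each $g\in\mathcal G$ lies in a level-$K$ bracket, so $Z^*(\mathcal G-l_0)\le Z^*(\mathcal G_o-l_0)+n\epsilon_K$. Since $0\in\mathcal G$, we also have $Z^*(\mathcal G)\le2Z^*(\mathcal G-l_0)$. As $\eta\le1/(12b^2)$ was arbitrary, the claim follows after enlarging $C$.

*Case ($\beta$).* We first bound a finite class. Let $\mathcal H$ satisfy $\log(2\#\mathcal H)\le H$, where $1\le H\le n$, and put $m=\lfloor n/H\rfloor$. Suppose its members satisfy $\|h\|_p\le\epsilon$ and $|h|\le M=\epsilon u_m^{-1/p}$.

Use blocks of length $q_m$. By successive applications of the coupling lemma of Berbee (1979), the odd blocks can be replaced by independent blocks with the same laws, each differing from the original with probability at most $a(q_m)\le u_m$. The same holds for the even blocks. Bernstein's inequality with a union bound, together with (4)–(6), gives
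$$EZ(\mathcal H)\le C\big(\sqrt{Hnm}\,e_m\epsilon+Mq_mH+nMu_m\big)\le Cne_m\epsilon\le C\sqrt H\,ne_n\epsilon.\tag{9}$$

Let $H_k=2^{k+2}$, and let $K$ be the least $k\ge0$ with $H_k>n$. For $k<K$ put $m_k=\lfloor n/H_k\rfloor$ and $M_k=\epsilon_ku_{m_k}^{-1/p}$. Given $g$, let $t(w)$ be the first $k<K$ with $\Delta_k(w)>M_k$, and let $t(w)=K$ if there is none. Then
$$g=l_0+\sum_{k<K}(l_{k+1}-l_k)1_{\{t>k\}}+\sum_{k\le K}(g-l_k)1_{\{t=k\}}.$$

By (7), the $k$-th term of the last sum contributes at most $|T_nh_k|+2n\|h_k\|_1$, where $h_k=\Delta_k1_{\{t=k\}}$. We have $\|h_k\|_1\le C\sqrt{H_k}\,e_n\epsilon_k$. For $k<K$ this follows from (4) and (5). For $k=K$ it follows from $H_Ke_n^2\ge1$.

For $k<K$, the functions $(l_{k+1}-l_k)1_{\{t>k\}}$ and $h_{k+1}$ depend only on the level-$(k+1)$ label. They lie between $0$ and $\min(\Delta_k,M_k)$. So (9) applies to each of the two families, with $H=H_k$ and $\epsilon=\epsilon_k$.

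The functions $l_0$ and $h_0$ do not depend on $g$, and Lemma 2 covers them. Summing and using (8) gives $EZ(\mathcal G)\le Cne_n\psi$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** We use the peeling argument of van der Vaart and Wellner (1996, Theorem 3.2.5). Suppose that $\tau$ witnesses $\mathcal E_n(\delta)$ and that $2^{j-1}\delta\le\|\tau-\tau_0\|<2^j\delta$. By A.3, $T_n(f_\tau-f_{\tau_0})\ge nc_0(2^{j-1}\delta)^\kappa/2$. Hence, with $c_1=2^{-\kappa-2}c_0$,
$$\mathcal E_n(\delta)\subset\bigcup_{j\ge1}\big\{Z(\mathcal M_{2^j\delta})>c_1n(2^j\delta)^\kappa\big\}.\tag{10}$$
By Lemma 1, the $j$-th event has probability at most $C2^{-j(\kappa-\gamma)}e_n\psi(\delta)/\delta^\kappa$. Summing proves the first claim.

For the second, take $\delta=t/r_n$ with $t\ge1$. The bound becomes $Ct^{\gamma-\kappa}$. The $O_p(r_n^{-\kappa})$ tolerance exceeds $c_0\delta^\kappa/2$ with arbitrarily small probability when $t$ is large. ∎

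**Proof of Theorem 2.** We may take $a(k)=\min(1,Ck^{-L})$. Let $\mathcal G=\mathcal M_\delta/\psi(\delta)$ and $G(x)=P(Z^*(\mathcal G)>x)$. By the proof of Lemma 1, $\mathcal G$ has an envelope $F$ with $\|F\|_p\le C$. We prove that
$$G(x)\le C\exp(-cx^2/n)+Cnx^{-\lambda},\tag{11}$$
where the first term is absent if $\lambda<2$. The theorem then follows by summing (11) over the events in (10), whose normalized thresholds are at least $c_1ny2^{j(\kappa-\gamma)}$. When $\lambda>2$ we may assume $ny^2\ge1$ in this summation, since otherwise the theorem is trivial.

*Step 1: a recursion.* For all $x,z>0$,
$$G(2x+z)\le G(x)^2+Cnz^{-\lambda}.\tag{12}$$
This is trivial for bounded $z$. For large $z$ and $p<\infty$, take $q=\lceil z^{p/(L+p)}\rceil$. An interval of length at most $2q$ meets at most three blocks. So (7) and the inequalities of Minkowski and Markov give
$$P(Z^{(q)}>z)\le\sum_j(C|B_j|/z)^p\le Cnq^{p-1}z^{-p}\le Cnz^{-\lambda}.$$
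For $p=\infty$, take $q=\lfloor cz\rfloor$ with $c$ small, so that $Z^{(q)}\le z$ almost surely. In both cases $na(q)/q\le Cnz^{-\lambda}$, and Lemma 3 gives (12).

If $\lambda<2$, Lemma 1 and (2) give $G(x)^2\le G(x)^\lambda\le Cnx^{-\lambda}$. Then (12) with $z=x$ proves (11). From now on let $\lambda>2$, so that $G(x)\le C\sqrt n/x$.

*Step 2: a crude bound.* We show that for some $r>0$,
$$G(x)\le C\exp(-cx^2/n)+Cx^{-r}.\tag{13}$$
For bounded $n$ this follows from $G(x)\le C\sqrt n/x$, so let $n$ be large.

Fix a small $\rho\in(0,1/2]$ and an integer $1\le K\le n^\rho$. Put $m=n/K\ge\sqrt n$. Split the sample into $K$ intervals with lengths in $[m/2,2m]$. Let $\sqrt m\,Y_k$ be $Z^*(\mathcal G)$ computed within the $k$-th interval. Then $Z^*(\mathcal G)\le\sqrt m\sum_kY_k$.

Lemma 1 and (12) apply to each interval as a sample in its own right. So, with a constant $x_0$ and $\zeta=Cn^{-(\lambda-2)/4}\le1/8$,
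$$P(Y_k>x_0)\le1/4,\qquad P(Y_k>2x+1)\le P(Y_k>x)^2+\zeta.$$
Induction on $j$ gives $P(Y_k>2^j(x_0+1)-1)\le2^{-2^j-1}+2\zeta$. Therefore $P(Y_k>x)\le C\exp(-c_2x)+2\zeta$ for some $c_2>0$.

Put $R=c_2^{-1}\log(1/\zeta)\le C\log n$ and $Y_k'=\lceil Y_k\rceil1_{\{Y_k\le R\}}$. Then $P(Y_k>Y_k')\le C\zeta$, and $P(Y_k'>x)\le C\exp(-c_2x)$ for all $x$.

The variable $Y_k'$ takes at most $R+2$ values. Its $\beta$-coefficient with any $\sigma$-field $\mathcal B$ is thus at most $R+2$ times the $\alpha$-coefficient, because $E|P(A\mid\mathcal B)-P(A)|\le2\alpha$ for each of its atoms $A$. Hence the joint law of the odd $Y_k'$ is within $CKn^{-L/2}\log n$ of the product law in total variation. The same holds for the even ones.

Chernoff's bound under the product laws now gives, for a large constant $C_2$ and a small enough $\rho$,
$$G(C_2\sqrt{nK})\le2\exp(-K)+CK(\zeta+n^{-L/2}\log n)\le2\exp(-K)+Cn^{-\rho}.$$
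Taking $K=\lfloor x^2/(C_2^2n)\rfloor$ proves (13) for $C_2\sqrt n\le x\le C_2n^{(1+\rho)/2}$. For smaller $x$ it is trivial. For larger $x$ we have $G(x)\le C\sqrt n/x\le Cx^{-\rho/(1+\rho)}$.

*Step 3: removing the crude term.* Suppose that $G(x)\le C\exp(-cx^2/n)+Cx^{-r}+Cnx^{-\lambda}$ for all $x$. Cap each term at 1 and apply (12) with $z=x$. This gives a bound of the same form with $2r$ in place of $r$. Starting from (13), finitely many repetitions reach $r\ge\lambda$, which proves (11). ∎

**Proof of Theorem 3.** (i) For $\rho\le\delta$, the set $\{\tau\in\Upsilon:\|\tau-\tau_0\|<\delta\}$ is covered by at most $(3\delta/\rho)^d$ balls of radius $\rho$ with centers $\sigma\in\Upsilon$. Each ball gives the bracket $f_\sigma-f_{\tau_0}\pm F_{\sigma,\rho}$. Hence
$$N(\epsilon,\mathcal M_\delta)\le3^d(2C_0\delta^\nu/\epsilon)^{d/\nu}\quad\text{for }\epsilon<2C_0\delta^\nu,$$
and $N(\epsilon,\mathcal M_\delta)=1$ otherwise. With $\theta=\nu/(2d)$, A.2 holds with $\psi(\delta)=C\delta^\nu$. Apply Theorem 1.

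(ii) *A pulse process.* Take $\pi_\ell,h_\ell\ge0$ and $\omega_\ell\in[0,1]$ for $1\le\ell\le q$, such that
$$\sum_{\ell>k}\pi_\ell\le a(k)/4\quad\text{for all }k\ge0.\tag{14}$$
Attach independent marks to the times $t\in\mathbb Z$. Under $P_+$, the mark is a pulse of length $\ell$ and height $\pm h_\ell$ with probability $\pi_\ell(1\pm\omega_\ell)/(2\ell)$, and is empty otherwise. Under $P_-$ the signs are reversed.

A pulse started at $t$ covers the times $t,\dots,t+\ell-1$. Let $X_i$ be the height of the most recently started pulse that covers $i$, and let $X_i=0$ if there is none. This sequence is strictly stationary.

By (14), a pulse started at or before time 0 reaches time $k$ with probability at most $a(k)/4$. Resample all marks at times $t\le0$ independently. This yields a copy of $(X_i)_{i\ge k}$ that is independent of $(X_i)_{i\le0}$ and differs from the original with probability at most $a(k)/2$. So the sequence is $\beta$-mixing at rate $a$.

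A pulse covering $i$ is overridden by a later one with probability at most $1/4$, whatever its sign. Therefore
$$E_+X_i=-E_-X_i\ge\tfrac34\sum_\ell\pi_\ell\omega_\ell h_\ell.$$
Also $|X_i|\le\max_\ell h_\ell$, and $E|X_i|^p\le\sum_\ell\pi_\ell h_\ell^p$ for finite $p$.

*Choice of parameters.* Take $q=q_n$. We arrange that (14) holds, that $\|X_i\|_p\le1$, and that
$$\sum_\ell\pi_\ell\omega_\ell^2/\ell\le\frac1{16n},\qquad\sum_\ell\pi_\ell\omega_\ell h_\ell\ge\frac{e_n}{16}.\tag{15}$$

For $p\le2$ use only $\ell=q$, with $\pi_q=u_n/8$, $h_q=u_n^{-1/p}$ and $\omega_q=1/2$. Condition (14) holds because $a(q-1)\ge u_n/2$, and the other requirements are immediate.

For $p>2$ put
$$\pi_\ell=\tfrac14\operatorname{Leb}\{v\in(0,1):A_n(v)=\ell\},\qquad h_\ell=(\ell/\Lambda_n)^{(s-1)/2},\qquad\omega_\ell=\frac{\ell h_\ell}{2\sqrt{n\Lambda_n}}.$$
Then (14) holds. We have $\sum\pi_\ell h_\ell^p=1/4$ for finite $p$, and $h_\ell=1$ for $p=\infty$. Also $\sum\pi_\ell\ell h_\ell^2=\Lambda_n/4$, so the two sums in (15) equal $1/(16n)$ and $e_n/8$. Finally, $\pi_q/q=a(q-1)/(4q)\ge1/(8n)$. The first sum in (15) thus forces $\omega_q^2\le1/2$, and so $\omega_\ell\le\omega_q<1$.

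*The two laws are close.* By (15), the Hellinger affinity between the two laws of one mark is
$$1-\sum_\ell\frac{\pi_\ell}{\ell}\Big(1-\sqrt{1-\omega_\ell^2}\Big)\ge1-\frac1{16n}.$$
The sample depends on at most $2n$ marks, so the affinity between its two laws is at least $7/8$. Their total variation distance is therefore at most $(1-49/64)^{1/2}<1/2$.

*The criterion.* Define $z\in(0,1]$ by $z^{\kappa-\nu}=E_+X_i\ge3e_n/64$, and let $W_i=(X_i,z)$ under both laws. With $\varphi(t)=\max(-1,\min(t,1))$, put
$$f((x,z),\tau)=xz^\nu\varphi(\tau_1/z)-(|\tau_1|-z)_+^\kappa-\sum_{j\ge2}|\tau_j|^\kappa.$$
We have $z^\nu\min(2,\delta/z)\le2\delta^\nu$, and the remaining terms are bounded and Lipschitz on the cube, uniformly in $z$. So Definition 5 holds.

Under $P_+$ let $\tau_0=(z,0,\dots,0)$, and put $t=1-\varphi(\tau_1/z)\in[0,2]$. Then
$$E_+(f_{\tau_0}-f_\tau)=z^\kappa t+(|\tau_1|-z)_+^\kappa+\sum_{j\ge2}|\tau_j|^\kappa.$$
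Since $z^\kappa t\ge2^{1-\kappa}(zt)^\kappa$ and $|\tau_1-z|=zt+(|\tau_1|-z)_+$, A.3 holds with $c_0=c_0(d,\kappa)$. By symmetry it holds under $P_-$ at $-\tau_0$.

The two maximizers are $2z$ apart. By the total variation bound, any estimator errs by at least $z\ge c\delta_n$, with probability at least $1/4$, under one of the two laws. ∎

**Proof of Theorem 4.** As above, $\psi(\delta)=C\delta^\nu$.

(i) The bound (11) concerns $Z^*$, which controls all initial segments of the sample. So the proof of Theorem 2, with $c_1$ halved, bounds the probability of $\bigcup_{n/2\le m\le n}\mathcal E_m(\delta)$ as well. Take $n=2^k$ and $y=C(n^{-1}\log k)^{1/2}$ with $C$ large. The probabilities are summable in $k$, and the Borel–Cantelli lemma applies.

(ii) The variable $Y=\|\hat\tau_n-\tau_0\|^{\kappa-\nu}$ is bounded. Integrating the tail in Theorem 2 gives
$$EY^{2(\lambda-1)}\le Cn^{1-\lambda}\Big(1+\int_0^Cy^{\lambda-3}dy\Big)\le Ce_n^{2(\lambda-1)}.$$

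(iii) Let $f(x,\tau)=x\operatorname{sgn}(\tau)|\tau|^\nu-|\tau|^\kappa$. If $EX_i=0$ and $\|X_i\|_p\le1$, then Definition 5 and A.3 hold with $\tau_0=0$. Writing $\bar X_n$ for the sample mean, the maximizer satisfies
$$|\hat\tau_n|^{\kappa-\nu}=\min(1,\nu|\bar X_n|/\kappa).$$

Use the pulse process with the single length $q=\lceil(ny)^{\lambda/(L+1)}\rceil$, and with $\pi_q=q^{-L}/4$, $h_q=q^{L/p}$ and $\omega_q=0$. Then (14) holds for $a(k)=\min(1,k^{-L})$, and $\|X_i\|_p\le1$. Since $1\le ny\le n/4$, we have $q\le n/2$.

The starting probability $\varrho=\pi_q/q$ satisfies $cn^{1-\lambda}y^{-\lambda}\le n\varrho\le1/4$. With probability at least $(n/2)\varrho(1-2n\varrho)\ge n\varrho/4$, exactly one pulse meets the sample and it lies wholly inside. On this event $|\bar X_n|=q^{1+L/p}/n\ge y$. ∎

**Proof of Proposition 1.** Since $|f_\tau-f_\sigma|\le\|x\|\,\|\tau-\sigma\|$, Definition 5 holds with $\nu=1$. Apply Theorem 3(i). ∎

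**Proof of Theorem 5.** Necessity is clear, because $Z^*$ dominates the variables in (a) and (b). For sufficiency, note that $\xi=O^+(x)$ if and only if there are $C,r$ with $P(|\xi|>C\eta^{-r}x)\le\eta$ for all $\eta$ below a fixed constant.

Choose $\rho\in(0,1)$ with $\rho^{\gamma_0}\le1/4$, and let $b=\lceil(1+2/\rho)^d\rceil$. Take $\eta\le1/(12b^2)$, $q=\lceil3/\eta\rceil q_n$, and $D$ with $2^D\ge n$.

Build a tree whose nodes are points $\sigma_v\in\Upsilon$, with root $\sigma$. At depth $j$, put $g_v=f_{\sigma_v}$ and $\mathcal G_v=\{f_\tau:\|\tau-\sigma_v\|\le\rho^j\delta\}$. The children of $v$ form a maximal $\rho^{j+1}\delta$-separated subset of this ball in $\Upsilon$. There are at most $b$ of them, and their classes cover $\mathcal G_v$.

We have $Z^{(q)}\le\lceil3/\eta\rceil Z^{(q_n)}$ and $\phi_n(\rho^j\delta)\le4^{-j}\phi_n(\delta)$. So, for suitable $C,r$ and $x_j=C\eta^{-r}4^{-j}\phi_n(\delta)$, conditions (a) and (b) give
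$$P\big(Z^{(q)}(\mathcal G_v-g_v)>x_j\big)\le\eta/12,\qquad P(|T_Ig|>x_j)\le\eta/12,$$
for every interval $I$ and every link $g=g_{v'}-g_v$ leaving depth $j$.

Lemma 3 of Bücher (2015), which does not require stationarity, gives for $q<n$
$$P\big(\max_k|T_{[1,k]}g|>3x\big)\,\min_kP\big(|T_{(k,n]}g|\le x\big)\le P(|T_ng|>x)+P(Z^{(q)}(g)>x)+na(q)/q.$$
Hence $P(Z^*(g)>6x_j)\le\eta$. If $q\ge n$, the same holds because $Z^*=Z^{(q)}$. At the leaves we use $Z^*\le nZ^{(q)}$.

Lemma 4 now applies with $y_j=6x_j$ for $j<D$ and $y_D=nx_D$. Since $\sum_j2^jy_j\le C\eta^{-r}\phi_n(\delta)$, the equivalence follows.

Finally, (10) and Markov's inequality give $P(\mathcal E_n(\delta))\le C\big(\phi_n(\delta)/(n\delta^\kappa)\big)^{r'}$ for some $r'>0$. Conclude as in Theorem 1. ∎

**Proof of Proposition 2.** The class $\mathcal M_{\sigma,\delta}$ has envelope $F=1_{\{|x'\sigma|\le\delta\|x\|\}}$, with $EF\le C\delta$. For $|g|\le F$ we have
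$$\operatorname{Var}(T_Ig)\le C|I|\delta^v.$$
In case (i) this holds with $v=1-1/L$, because the covariance at lag $k$ is at most $C\min(\delta,a(k))$. In case (ii) it holds with $v=1$, by summability of the maximal correlations.

Put $\phi_n(\delta)=(n\delta^v)^{1/2}+q_n\delta$. Condition (a) of Theorem 5 is then immediate. With blocks of length $q_n$, (7) gives
$$Z^{(q_n)}(\mathcal M_{\sigma,\delta})\le3\max_j|T_{B_j}F|+6q_nEF.$$
Since $E\max_j|T_{B_j}F|^2\le\sum_j\operatorname{Var}(T_{B_j}F)\le Cn\delta^v$, condition (b) holds too.

Apply Theorem 5 with $\gamma_0=v/2$, $\gamma=1$ and $r_n=n^{1/(4-v)}$. We have $r_n^2\phi_n(1/r_n)=n+q_nr_n$. This is $O(n)$ in both cases, because $q_n=O(n^{2/3})$ and $r_n\le n^{1/3}$. ∎

## References

Andersen, N.T., E. Giné, M. Ossiander and J. Zinn, 1988. The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. Probability Theory and Related Fields 77, 271–305.

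Andrews, D.W.K., 1994. Empirical process methods in econometrics. Handbook of Econometrics IV.

Andrews, D.W.K. and D. Pollard, 1994. An introduction to functional central limit theorems for dependent stochastic processes. International Statistical Review 62, 119–132.

Ben Hariz, S., 2005. Uniform CLT for empirical process. Stochastic Processes and their Applications 115, 339–358.

Berbee, H.C.P., 1979. Random Walks with Stationary Increments and Renewal Theory. Mathematical Centre Tracts, Amsterdam.

Bücher, A., 2015. A note on weak convergence of the sequential multivariate empirical process under strong mixing. Journal of Theoretical Probability 28. arXiv:1304.5113.

Caner, M., 2006. M-estimators with non-standard rates of convergence and weakly dependent data. Journal of Statistical Planning and Inference 136.

Deb, N. and D. Mukherjee, 2024. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

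Dedecker, J., S. Gouëzel and F. Merlevède, 2018. Large and moderate deviations for bounded functions of slowly mixing Markov chains. Stochastics and Dynamics 18. arXiv:1607.06224.

Dedecker, J., M. Kroll, F. Merlevède and M. Wendler, 2026. The empirical process of strongly mixing data. arXiv:2612.26461.

Doukhan, P., P. Massart and E. Rio, 1994. The functional central limit theorem for strongly mixing processes. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 30, 63–82.

Doukhan, P., P. Massart and E. Rio, 1995. Invariance principles for absolutely regular empirical processes. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 31, 393–427.

Hoffmann-Jørgensen, J., 1974. Sums of independent Banach space valued random variables. Studia Mathematica 52, 159–186.

Kim, J. and D. Pollard, 1990. Cube root asymptotics. Annals of Statistics 18, 191–219.

Manski, C.F., 1985. Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. Journal of Econometrics 27, 313–333.

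Mohr, M., 2020. A weak convergence result for sequential empirical processes under weak dependence. Stochastics 92. arXiv:1711.05112.

Ossiander, M., 1987. A central limit theorem under metric entropy with $L_2$ bracketing. Annals of Probability 15, 897–919.

Pouzo, D., 2024. Maximal inequalities for empirical processes under general mixing conditions with an application to strong approximations. arXiv:2402.11394.

Powell, J.L., 1984. Least absolute deviations estimation for the censored regression model. Journal of Econometrics 25, 303–325.

Rio, E., 1995. A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. Annals of Probability 23, 918–937.

Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer.

Scholze, F.A. and A. Steland, 2024. On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

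Seo, M.H. and T. Otsu, 2018. Local M-estimation with discontinuous criterion for dependent and limited observations. Annals of Statistics 46, 344–369.

van der Vaart, A.W. and J.A. Wellner, 1996. Weak Convergence and Empirical Processes. Springer.
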